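\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\tilde{O}}
\newcommand{\sopt}{\sigma_{\mathrm{opt}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
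\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sgn}{sgn}

\title{One-Pass Importance Sampling for Robust Regression:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahabadi, Woodruff and Zhou gave an algorithm that reads the $n$ rows of a $d$-dimensional robust regression problem once and then runs $T$ steps of stochastic gradient descent (SGD) with nearly optimal importance sampling, in $\tO(nd^2+Td^2)$ pre-processing time and $\tO(Td^2)$ space. We give a short, self-contained proof of their theorem. Each arriving row is scored by testing it against a few randomly maintained bases. For each step we store a batch of $\tO(d)$ rows drawn by score, and the step picks one gradient from its batch in proportion to its norm. The analysis needs one volume computation and the inequalities of Markov and Jensen. The resulting estimator is unbiased, and its second moment is within a factor $1+\eps$ of optimal. We also show that two conventions implicit in the original proof are necessary.
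\end{abstract}

\section{Introduction}
Let $\A\in\R^{n\times d}$ have rows $\ba_1,\ldots,\ba_n$ and let $\bb\in\R^n$ be a vector of labels. Robust regression asks for a minimizer of
\[
F(\x):=\frac1n\sum_{i=1}^n M(r_i(\x)),\qquad r_i(\x):=\langle\ba_i,\x\rangle-b_i,
\]
where the \emph{measure function} $M:\R\to\R_{\ge0}$ is even and non-decreasing on $[0,\infty)$. The main example is the Huber loss with threshold $\tau$, whose derivative is $r/\tau$ clipped to $[-1,1]$.

SGD replaces $\nabla F(\x)$ by a rescaled copy of one of the gradients $\g_i(\x):=M'(r_i(\x))\,\ba_i$. If index $i$ is drawn with probability $p_i$, then $\g_i/(np_i)$ is unbiased and has second moment $n^{-2}\sum_i\norm{\g_i}^2/p_i$. The best choice is \emph{importance sampling} (see, e.g., \cite{ZZ15}):
\[
p_i^*(\x):=\frac{\norm{\g_i(\x)}}{G(\x)},\qquad\text{where } G(\x):=\sum_{j=1}^n\norm{\g_j(\x)}.
\]
Its second moment is $G(\x)^2/n^2$ and its variance is $\sopt^2(\x):=G(\x)^2/n^2-\norm{\nabla F(\x)}^2$. Recomputing $p^*$ at each iterate costs a pass over the data, and no fixed distribution can stand in for it.

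\begin{example}\label{ex:fixed}
Let $\A$ be the $d\times d$ identity matrix and let $\bb=0$. At the $i$-th unit vector, only row $i$ has a nonzero Huber gradient. Every fixed distribution has some $p_i\le1/d$, and so loses a factor of at least $d$ in the second moment at one of these points.
\end{example}

The main theorem of Mahabadi, Woodruff and Zhou \cite[Theorem 1.4]{MWZ22} is that one pass nevertheless suffices to run $T$ steps within a constant factor of importance sampling. We give an elementary proof, with the same time, space and success probability, in which the constant factor is $1+\eps$.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
Fix $\eps\in(0,1]$ and a measure function $M$ whose derivative is continuous, consists of finitely many constant or linear pieces, and is nonzero away from the origin. There is an algorithm that makes one pass over the rows of $\A$ and their labels and then, from any starting point $\x_0$, performs $T$ steps $\x_{t+1}=\x_t-\eta_t\bv_t$, where $\bv_t$ is a multiple of a single gradient $\g_{i_t}(\x_t)$. Conditioned on one event of probability at least $98/100$, and on the earlier steps, every step satisfies
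\begin{equation}\label{eq:main}
\E[\bv_t]=\nabla F(\x_t),\qquad
\E\norm{\bv_t}^2\le(1+\eps)\frac{G(\x_t)^2}{n^2},\qquad
\Pr[i_t=i]\ge\frac{p_i^*(\x_t)}{1+\eps}\quad\text{for all } i.
\end{equation}
In the worst case, the algorithm takes $\tO(nd^2+Td^2)$ pre-processing time, $\tO(d^2)$ time per step, and $Td^2\polylog(Tnd)$ words of space.
\end{restatable}

This statement spells out two conventions that are implicit in \cite{MWZ22}. Appendix~\ref{app:lower} shows that neither can be dropped by an algorithm that works from an arbitrary starting point.

First, \cite{MWZ22} speak of variance within a constant factor of optimal, and deduce it from sampling probabilities within a constant factor of $p^*$. That deduction bounds the second moment, as \eqref{eq:main} does. For the centered variance, \eqref{eq:main} gives
\begin{equation}\label{eq:var}
\Var(\bv_t)\le(1+\eps)\,\sopt^2(\x_t)+\eps\norm{\nabla F(\x_t)}^2,
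\end{equation}
and the last term affects only the constants in the usual convergence bound. The literal bound $\Var(\bv_t)=O(\sopt^2(\x_t))$ requires $\Omega(n)$ bits unless $M$ is quadratic. In the quadratic case it is trivial, since $\A^\top\A$ and $\A^\top\bb$ determine $\nabla F$.

Second, their proof uses a sampler \cite[Theorem 1.5]{MWZ22} which assumes that a small relative change in the argument causes only a small relative change in the norm of the gradient. Under that assumption, a zero of $M'$ away from the origin would force $M'\equiv0$. We have therefore listed the absence of such zeros as a hypothesis.

\subsection{Our Techniques}
The only earlier proof we know is that of \cite{MWZ22}. It builds a linear sketch, called a $G$-sampler, from a norm estimator \cite{BBC17}, two variants of \textsc{CountSketch}, and level sets with random boundaries that are padded with dummy rows. To serve $T$ adaptive queries, it extracts the sensitive rows using \cite{BDM20}, hashes the others into $\Theta(T)$ buckets, argues that no bucket runs out of fresh samplers, and applies Nisan's generator \cite{Nis92}. We use none of these components. The ideas that we borrow are credited below, and everything we need from them is proved in the text.

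\paragraph{Batches in place of sketches.}
The \emph{sensitivity} of row $i$ is $\sup_\x p_i^*(\x)$. Suppose we have scores that dominate the sensitivities and sum to $\tO(d)$. Sampling by score then loses only a factor $\tO(d)$ in the second moment, which matches Example~\ref{ex:fixed}, and a batch of $\tO(d)$ samples recovers that factor. This is the variance calculation of Langberg and Schulman \cite{LS10}. To obtain a single gradient we resample from the batch, following Rubin \cite{Rub88}; Katharopoulos and Fleuret \cite{KF18} do this for SGD with uniform batches. The space budget of \cite{MWZ22} allows a separate batch for every step, so adaptivity causes no difficulty.

\paragraph{Scores from random bases.}
It remains to score the rows as they arrive. If a row has large sensitivity, it is unlikely to be a combination, with small coefficients, of a sparse random sample of the other rows. The closest earlier argument is due to Musco, Musco, Woodruff and Yasuda \cite{MMWY22}, who bound $M$-estimator sensitivities offline by computing Lewis weights within random buckets. For graph streams, Goel, Kapralov and Khanna \cite{GKK10} estimate edge strengths by testing connectivity in subsamples. We keep only a basis for each subsample, and \emph{we score a row by the expected number of bases that it enters}. The expected total score is then the expected number of basis changes.

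\paragraph{Counting basis changes.}
We exchange a basis vector only when this doubles the volume. This is the barycentric spanner rule of Awerbuch and Kleinberg \cite{AK08}; volume-increasing swaps were used on streams in \cite{BKLZ20}, and a determinant bounds the total sampling probability in online row sampling \cite{CMP20}. As observed by Woodruff and Yasuda \cite{WY22}, integrality of the rows removes the condition number from such arguments. Each basis therefore changes only $\tO(d)$ times.

\subsection{Applications}
Our proof uses only one property of $M$: there is a $\kappa\ge1$ such that for all $k\ge0$ and all reals $r,r_1,\ldots,r_k$,
\begin{equation}\label{eq:sub}
|r|\le2\sum_{j=1}^k|r_j|\quad\Longrightarrow\quad|M'(r)|\le\kappa\sum_{j=1}^k|M'(r_j)|.
\end{equation}

\paragraph{Least squares, Huber and related estimators.}
If $M'(0)=0$ and $M'$ is concave and non-decreasing on $[0,\infty)$, then it is subadditive there, and \eqref{eq:sub} holds with $\kappa=2$. This covers least squares and the Huber loss, uniformly in $\tau$. It also covers the Fair and $L_1$-$L_2$ estimators, whose derivatives are not piecewise linear.

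\paragraph{$L_1$ regression.}
The subgradient $M'=\sgn$, with $\sgn(0)=0$, satisfies \eqref{eq:sub} with $\kappa=1$.

\paragraph{Ridge, Lasso and group Lasso.}
A subgradient of the penalty can be computed without the data. Adding it to $\bv_t$ gives an unbiased estimator for the penalized objective, with the same variance as for the unpenalized one.

\subsection{Preliminaries}
We write $[n]=\{1,\ldots,n\}$ and $\norm{\cdot}$ for the Euclidean norm, and we read $0/0$ as $0$. Logarithms are in base $2$, and $\tO(\cdot)$ hides $\polylog(Tnd)$ factors. Put $D:=d+1$ and $\z_i:=(\ba_i,b_i)\in\R^D$, so that $r_i(\x)=\langle\z_i,(\x,-1)\rangle$.

As in \cite{MWZ22}, input entries are polynomially bounded, and arithmetic has unit cost with one number per word (see also Appendix~\ref{app:word}). Concretely, each $\z_i$ is an integer vector of norm at most $U=\poly(Tnd)$, and the algorithm knows $n$ and $U$. Fixed-point entries with denominator $\Delta$ reduce to this case: multiplying the rows by $\Delta$ and replacing $M(r)$ by $M(r/\Delta)$ changes neither the gradients nor $\kappa$.

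\begin{lemma}\label{lem:sub}
Every $M$ in Theorem~\ref{thm:main} satisfies \eqref{eq:sub} for some constant $\kappa$.
\end{lemma}
\begin{proof}
Let $\phi(r)=\min(|r|,1)$ if the last piece of $M'$ is constant, and $\phi(r)=|r|$ otherwise. Since $M'$ is odd, $M'(0)=0$. The ratio $|M'|/\phi$ is continuous and positive on $(0,\infty)$, with positive finite limits at both ends. Hence $c\phi\le|M'|\le C\phi$ on $\R$ for constants $0<c\le C$. For either choice of $\phi$, the premise of \eqref{eq:sub} gives $\phi(r)\le2\sum_j\phi(r_j)$, so we may take $\kappa=2C/c$.
\end{proof}

\section{Gradient Sampler Algorithm}
We compute the scores in Section~\ref{sec:scores} and use them to sample a gradient in Section~\ref{sec:sampler}.

\subsection{Scores}\label{sec:scores}
A \emph{basis} is a set $B$ of indices whose vectors $\z_j$ are linearly independent; they need not span $\R^D$. We say that $B$ \emph{covers} row $i$ if
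\[
\z_i=\sum_{j\in B}c_j\z_j\qquad\text{with all }|c_j|\le2.
\]
An uncovered row $i$ can be \emph{inserted} into $B$ as follows. If $\z_i$ is outside the span of the basis, we \emph{append} $i$ to $B$. Otherwise some coefficient has $|c_j|>2$, and we \emph{swap} $j$ for $i$.

\begin{lemma}\label{lem:basis}
A basis that starts empty undergoes at most $K:=D\log(2U)$ insertions. It can be stored in $O(d^2)$ words so that each covering test and each insertion takes $O(d^2)$ time.
\end{lemma}
\begin{proof}
There are at most $D$ appends. To count the swaps, follow the $|B|$-dimensional volume of the parallelepiped spanned by the basis, which starts at $1$ and ends at most $U^D$. A swap multiplies the volume by $|c_j|>2$ and preserves the span. An append multiplies it by the distance from the new vector to the current span, which is the span of the vectors appended earlier. The product of these distances is thus the volume spanned by all the appended vectors. This is at least $1$, because its square is a nonzero integer Gram determinant. Hence there are at most $D\log U$ swaps.

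For the implementation, pad the basis with standard unit vectors to form the columns of an invertible $D\times D$ matrix, initially the identity, and store its inverse. Multiplying the inverse by $\z_i$ gives the coefficients of $\z_i$, which lies in the span of the basis exactly when the padding coefficients vanish. Either kind of insertion replaces a column with a nonzero coefficient by $\z_i$, and one pivot step updates the inverse.
\end{proof}

\begin{algorithm}[!htb]
\caption{Scoring the rows in one pass}\label{alg:scores}
\begin{algorithmic}[1]
\Require Rows $\z_1,\ldots,\z_n$ in a stream.
\Ensure A score $s_i$ for each row, reported when the row arrives.
\State For each power of two $\lambda\in[1,nU]$, create $\lceil\log(100n)\rceil$ empty bases with \emph{threshold} $\lambda$.
\For{$i=1$ to $n$}
\State $s_i\gets1/n$
\For{each basis $B$ that does not cover row $i$}
\State $q\gets\min(1,\norm{\ba_i}/\lambda)$, where $\lambda$ is the threshold of $B$
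\State Add $q$ to $s_i$, and insert row $i$ into $B$ with probability $q$, using a fresh coin.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $L=O(\log^2(Tnd))$ be the number of bases in Algorithm~\ref{alg:scores}, and put $S:=1+100LK$.

\begin{lemma}\label{lem:scores}
Suppose $M$ satisfies \eqref{eq:sub}. With probability at least $98/100$, we have both $\sum_is_i\le S$ and
\[
\norm{\g_i(\x)}\le8\kappa\,s_i\,G(\x)\qquad\text{for all }i\in[n]\text{ and all }\x\in\R^d.
\]
\end{lemma}
\begin{proof}
Each increment $q$ is the conditional probability of an insertion. So $\E[\sum_i(s_i-1/n)]$ is the expected number of insertions, which is at most $LK$ by Lemma~\ref{lem:basis}. By Markov's inequality, $\sum_is_i>S$ with probability at most $1/100$.

Now fix $i$ and let $\zeta:=\sup_\x p_i^*(\x)\le1$. By a union bound, it suffices to show that $s_i<\zeta/(8\kappa)$ with probability at most $1/(100n)$. Since $s_i\ge1/n$, we may assume $\zeta>8\kappa/n$. In particular $\ba_i\ne0$, so $1\le\norm{\ba_i}\le U$. Let $\lambda$ be the power of two with
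\[
\frac{4\kappa\norm{\ba_i}}{\zeta}\le\lambda<\frac{8\kappa\norm{\ba_i}}{\zeta}.
\]
Then $\norm{\ba_i}\le\lambda\le nU$, so $\lambda$ is one of the thresholds. Any basis with this threshold that fails to cover row $i$ adds $\norm{\ba_i}/\lambda>\zeta/(8\kappa)$ to $s_i$. There are $\lceil\log(100n)\rceil$ bases with this threshold and they are independent, so it remains to show that each covers row $i$ with probability at most $1/2$.

Let $B$ be one of them at the moment row $i$ arrives. Fix a point $\x$, depending only on the input, with $p_i^*(\x)\ge\zeta/2$. Write $\psi_j:=|M'(r_j(\x))|$, so that $\norm{\g_j(\x)}=\norm{\ba_j}\psi_j$ and $\psi_i>0$. Row $j$ belongs to $B$ with probability at most $\norm{\ba_j}/\lambda$, and therefore
\[
\E\Big[\sum_{j\in B}\psi_j\Big]\le\frac{G(\x)}{\lambda}\le\frac{\zeta\,G(\x)}{4\kappa\norm{\ba_i}}\le\frac{\psi_i}{2\kappa}.
\]
If $B$ covers row $i$, then $|r_i(\x)|\le2\sum_{j\in B}|r_j(\x)|$, and \eqref{eq:sub} gives $\sum_{j\in B}\psi_j\ge\psi_i/\kappa$. By Markov's inequality, this has probability at most $1/2$.
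\end{proof}

\subsection{Sampling from a Batch}\label{sec:sampler}
Let $\pi$ be a distribution on $[n]$ with all $\pi_i>0$. A \emph{batch} consists of $m$ rows $j_1,\ldots,j_m$ drawn independently from $\pi$. Algorithm~\ref{alg:sampler} imitates importance sampling on a batch, using an estimate $Y$ in place of $G(\x)$.

\begin{algorithm}[!htb]
\caption{Sampling one gradient from a batch}\label{alg:sampler}
\begin{algorithmic}[1]
\Require A point $\x$, and a batch $j_1,\ldots,j_m$ with its probabilities $\pi_{j_k}$.
\Ensure An index $i$ and a multiple $\bv$ of $\g_i(\x)$.
\State $Y\gets\frac1m\sum_{k=1}^my_{j_k}$, where $y_j:=\norm{\g_j(\x)}/\pi_j$
\State If $Y=0$, return $i=j_1$ and $\bv=0$.
\State Choose $k\in[m]$ with probability $y_{j_k}/(mY)$.
\State Return $i=j_k$ and $\bv=\frac{Y}{n}\cdot\g_i(\x)/\norm{\g_i(\x)}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sampler}
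Fix $\x$, and suppose that $y_j\le\eps m\,G(\x)$ for all $j\in[n]$. Then the output of Algorithm~\ref{alg:sampler} on a random batch satisfies the three conclusions of \eqref{eq:main} at $\x$.
\end{lemma}
\begin{proof}
We omit the argument $\x$. Given the batch, the mean of $\bv$ is $\frac1{nm}\sum_k\g_{j_k}/\pi_{j_k}$, and the expectation of this vector is $\nabla F$.

The variables $y_{j_k}$ are independent, have mean $G$, and lie in $[0,\eps mG]$. Each therefore has variance at most $\eps mG^2$. Since $\norm{\bv}=Y/n$,
\[
n^2\,\E\norm{\bv}^2=G^2+\Var(Y)\le(1+\eps)G^2.
\]

Finally, let $\g_i\ne0$. By symmetry among the $m$ positions and Jensen's inequality, index $i$ is returned with probability
\[
m\pi_i\,\E\left[\frac{y_i}{y_i+y_{j_2}+\cdots+y_{j_m}}\right]\ge\frac{m\norm{\g_i}}{y_i+(m-1)G}\ge\frac{\norm{\g_i}}{(1+\eps)G}.\qedhere
\]
\end{proof}

\section{SGD Algorithm and Analysis}
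We draw all $T$ batches during the pass by weighted reservoir sampling (cf.~\cite{Cha82}). Reading the stream in blocks avoids touching every stored sample for every row.

\begin{lemma}\label{lem:reservoir}
From a stream of $n$ rows with positive scores $s_i$, one can draw $N$ independent rows from the distribution $\pi_i=s_i/\sum_js_j$, along with their probabilities, in $O(Nd)$ words and $O((n+N)(d+\log N))$ time.
\end{lemma}
\begin{proof}
Keep $N$ slots, each holding a row with its index and score, and buffer the stream in blocks of $N$ rows (the last may be shorter). Suppose a block has total score $w$ and brings the running total to $W$. Independently for each slot, with probability $w/W$, overwrite the slot by a row of the block drawn in proportion to its score. By induction, each slot now holds row $i$ with probability $s_i/W$: this equals $\frac wW\cdot\frac{s_i}w$ for a new row and $(1-\frac wW)\frac{s_i}{W-w}$ for an old one. With binary search on prefix sums, each of the $\lceil n/N\rceil$ blocks takes $O(N(d+\log N))$ time.
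\end{proof}

\begin{algorithm}[!htb]
\caption{One-pass SGD with importance sampling}\label{alg:sgd}
\begin{algorithmic}[1]
\Require Rows $\z_1,\ldots,\z_n$ in a stream, number of steps $T$, step sizes $\eta_t$, starting point $\x_0$.
\Ensure Iterates $\x_1,\ldots,\x_T$.
\State $m\gets\lceil8\kappa S/\eps\rceil$
\State Score the rows by Algorithm~\ref{alg:scores} and feed them to Lemma~\ref{lem:reservoir} with $N=Tm$. \Comment{The pass}
\State Split the slots into batches $0,\ldots,T-1$, each of size $m$.
\For{$t=0$ to $T-1$}
\State Obtain $(i_t,\bv_t)$ from Algorithm~\ref{alg:sampler} on $\x_t$ and batch $t$, and set $\x_{t+1}\gets\x_t-\eta_t\bv_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\thmmain*
\begin{proof}
Run Algorithm~\ref{alg:sgd} with $\kappa$ from Lemma~\ref{lem:sub}. Condition on any outcome of the coins of Algorithm~\ref{alg:scores} in the event of Lemma~\ref{lem:scores}. Then $\pi$ is fixed and $\pi_j\ge s_j/S$, so for all $j$ and $\x$,
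\[
\norm{\g_j(\x)}/\pi_j\le8\kappa S\,G(\x)\le\eps m\,G(\x).
\]
The slots are filled using separate coins, so they hold independent samples from $\pi$. The steps before step $t$ never read batch $t$, which is therefore independent of those steps and of $\x_t$. Lemma~\ref{lem:sampler} now gives \eqref{eq:main}.

By Lemma~\ref{lem:basis}, scoring takes $O(nLd^2)$ time and $O(Ld^2)$ words. By Lemma~\ref{lem:reservoir}, the batches take $\tO(nd+Tmd)$ time and $O(Tmd)$ words. Each step takes $O(md)$ time. Since $m=O(\kappa\eps^{-1}d\log^3(Tnd))$, these are the stated bounds.
\end{proof}

\paragraph{Randomness.}
Each coin is used once and then discarded, so the algorithm stores no hash function and needs no pseudorandom generator.

\appendix
\section{Necessity of the Two Conventions}\label{app:lower}
The appendices concern the form of Theorem~\ref{thm:main} and are not used in its proof.

A \emph{gradient oracle} makes one pass, then receives $\x$ and returns a vector $\bv$. For each input we require an event $\mathcal{E}$ of probability at least $1/2$, determined by the coins of the pass, such that $\E[\bv\mid\mathcal{E}]=\nabla F(\x)$ for every $\x$. All moments of $\bv$ in the next theorem are conditioned on $\mathcal{E}$. The first step of an SGD algorithm whose starting point is supplied after the pass is such an oracle. Each part of the theorem therefore rules out $Td^2\polylog(Tnd)$ bits already for $T=1$.

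\begin{theorem}
Fix $C\ge1$ and a measure function $M$ whose derivative is continuous and has finitely many constant or linear pieces.
\begin{enumerate}
\item If $M'$ is not linear, then a gradient oracle with $\Var(\bv)\le C\sopt^2(\x)$ for all $\x$ needs $\Omega(n)$ bits, even for $d=1$.
\item If $M'\not\equiv0$ has a zero away from the origin, then a gradient oracle with $\E\norm{\bv}^2\le C\,G(\x)^2/n^2$ for all $\x$ needs $\Omega(n)$ bits for $n=\binom{d-1}{3}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In each case we list $n$ rows and encode a set $I\subseteq[n]$ by replacing the rows outside $I$ with zero. We then give a decoder that queries copies of the final memory state. Conditioned on $\mathcal{E}$, it outputs a set $J\subseteq I$ that contains each element of $I$ with probability at least $1/C$.

Such a decoder implies the lower bound. For uniformly random $I$, the variable $|J|\cdot\mathbf{1}[J\subseteq I]$ is at most $n$ and has mean at least $n/(4C)$. It is therefore at least $n/(8C)$ with probability at least $1/(8C)$. Fix all coins so that this remains true. With $s$ bits of memory there are at most $2^s$ possible outputs $J$, and a fixed $J$ is contained in $I$ with probability $2^{-|J|}$. Hence $2^{s-n/(8C)}\ge1/(8C)$, and $s=\Omega(n)$.

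\emph{Part 1.} Since $M'$ is odd and not linear, its slope changes at some $\rho>0$. Choose a power of two $h=\Theta(1/n)$ such that $[\rho-nh,\rho+nh]$ lies in $(0,\infty)$ and contains no other breakpoint. Row $i$ is $(a_i,b_i)=(1,ih)$. At each point $x_j=\rho+jh$ with $0\le j\le n+1$, all gradients are nonnegative scalars. Thus $\sopt(x_j)=0$, and the oracle returns $F'(x_j)$ exactly. Only row $i$ can contribute to $F'(x_{i+1})-2F'(x_i)+F'(x_{i-1})$, so this quantity is nonzero exactly when $i\in I$. The decoder recovers $J=I$.

\emph{Part 2.} We first find $u,h\in\R$ with
\[
M'(u)=M'(u+h)=M'(u+2h)=0\ne M'(u+3h).
\]
If $M'$ has a largest zero $\rho$, then $\rho>0$, and we take $u=-\rho$ and $h=\rho$. Otherwise $M'$ vanishes on a ray $[\rho,\infty)$ with $\rho>0$. We then pick $r>0$ with $M'(r)\ne0$, and take $u=r+3\rho$ and $h=-\rho$.

Index the rows by the three-element sets $P\subseteq[d-1]$, with $\ba_P=(\mathbf{1}_P,1)$ and $b_P=0$. At $\x_P=(h\mathbf{1}_P,u)$, row $Q$ has residual $u+h|P\cap Q|$, so only row $P$ can have a nonzero gradient. If $P\notin I$, then $G(\x_P)=0$ and $\bv=0$. If $P\in I$, then $\norm{\E\bv}=G(\x_P)/n>0$, and the Cauchy--Schwarz inequality gives $\Pr[\bv\ne0]\ge\norm{\E\bv}^2/\E\norm{\bv}^2\ge1/C$. The decoder outputs those $P$ for which $\bv\ne0$.
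\end{proof}

\paragraph{Convergence.}
The extra term in \eqref{eq:var} does not change the standard rate. Let $F$ be convex and $\mu$-smooth with minimizer $\x^*$, let $\eta_t=\eta\le1/(4\mu)$, and suppose $\sopt^2(\x_t)\le\sigma^2$ throughout. Put $\delta_t=F(\x_t)-F(\x^*)$. Smoothness gives $\norm{\nabla F(\x_t)}^2\le2\mu\delta_t$, so \eqref{eq:main} and convexity give
\[
\E\norm{\x_{t+1}-\x^*}^2-\norm{\x_t-\x^*}^2\le-2\eta\delta_t+2\eta^2(\sigma^2+2\mu\delta_t)\le-\eta\delta_t+2\eta^2\sigma^2,
\]
with the same conditioning as in Theorem~\ref{thm:main}. Summing over $t$, the average $\bar\x$ of $\x_0,\ldots,\x_{T-1}$ satisfies
\[
\E[F(\bar\x)]-F(\x^*)\le\frac{\norm{\x_0-\x^*}^2}{\eta T}+2\eta\sigma^2.
\]
Up to constants, this is what \cite[Theorem 1.8]{MWZ22} gives for exact importance sampling.

\section{Word Size}\label{app:word}
The exact inverses in Lemma~\ref{lem:basis} may have entries with $\tO(d)$ bits. They can be avoided when the query points have bounded precision, say $\x\in\Delta^{-1}\mathbb{Z}^d$ and $\norm{(\x,-1)}\le\Delta$ for an integer $\Delta=\poly(Tnd)$. We use a regularized form of the ellipsoid test of \cite{WY22}. Like \cite{MWZ22}, we do not track the rounding of probabilities or of the SGD update itself.

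Replace each basis by a symmetric matrix $\bH$, initially $4\Delta^4\bI$, and call row $i$ covered if $\z_i^\top\bH\z_i\le1$. Put $\Lambda=1+nU^2$ and $\gamma=1/(4D\Lambda)$. To insert row $i$, form
\[
\bH'=\bH-\frac{\bH\z_i\z_i^\top\bH}{1+\z_i^\top\bH\z_i}=(\bH^{-1}+\z_i\z_i^\top)^{-1},
\]
round its entries symmetrically to multiples of $\gamma/(2D)$, and add $(\gamma/2)\bI$. This takes $O(d^2)$ operations. The new matrix $\bH''$ satisfies $\bH'\preceq\bH''\preceq\bH'+\gamma\bI$, so the stored entries always have $O(\log(Tnd))$ bits. If $B$ is the set of rows inserted so far, then by induction
\[
\bH^{-1}\preceq\frac{\bI}{4\Delta^4}+\sum_{j\in B}\z_j\z_j^\top\preceq\Lambda\bI,
\]
and the same bound holds before each rounding. Hence $\bH''\preceq(1+\frac1{4D})\bH'$, and
\[
\det\bH''\le e^{1/4}\det\bH'\le\tfrac12e^{1/4}\det\bH\le\tfrac23\det\bH.
\]
The determinant starts at $(4\Delta^4)^D$ and stays at least $\Lambda^{-D}$, so there are $O(d\log(Tnd))$ insertions.

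If row $i$ is covered, the Cauchy--Schwarz inequality gives $r_i(\x)^2\le\frac1{4\Delta^2}+\sum_{j\in B}r_j(\x)^2$. A nonzero residual has absolute value at least $1/\Delta$, so $|r_i(\x)|\le2\sum_{j\in B}|r_j(\x)|$. This inequality and the bound on insertions are the only facts about bases used in Lemma~\ref{lem:scores}. That lemma therefore holds for this variant, with $K=O(d\log(Tnd))$ and with $\x$ ranging over the points of bounded precision.

\end{document}
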